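# Learning Rates for Principal Manifolds without Entropy Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smola, Mika, Schölkopf and Williamson (2001) bounded the excess quantization error of regularized principal manifolds in terms of covering numbers and kernel eigenvalues. Their proof rests on the entropy numbers of diagonal operators. We give a short proof that needs no such theory: the observations are replaced, one at a time, by Gaussian linear forms, and the Cauchy–Schwarz inequality does the rest. The resulting rates are also faster. For quadratic regularizers and eigenvalues of order $j^{-\alpha}$ with $\alpha>2$, the rate is $O(m^{-1/2})$.

One clause of the original statement needs a qualification. For linear regularizers with freely chosen nodes, the claimed rate fails in a range of slow eigenvalue decay. We determine this range exactly and prove all remaining cases.

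**Keywords:** Principal Curves, Regularization, Uniform Convergence, Kernels, Contraction Inequalities

## 1. Introduction

A principal manifold summarizes a distribution by the image of a smooth map. When the map is fitted to $m$ observations, one would like to know how much worse it is than the best map in its class. There are two natural ways to find out.

- One can *count* the maps that are distinguishable at a given precision. This is the approach of Kégl et al. (2000) for curves of bounded length, and of Smola et al. (2001) for kernel regularizers. Most of the work goes into the counting.

- One can *compare* the fluctuations of the empirical error with a simpler random process. Maurer and Pontil (2010) did this for linear maps on finite-dimensional codebooks.

We take the second route to the main result of Smola et al. (2001), namely their Proposition 6 and Corollary 7, which we restate in section 2. The quantization error is a Lipschitz function of the suitably rescaled expansion coefficients of the map. A variant of the contraction argument of Maurer (2016) therefore reduces the problem to maximizing a linear form over an ellipsoid or a box.

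The proof is in section 3 and uses no result from the literature. Section 4 compares it with earlier arguments. Appendix A, on which the proof does not depend, shows that the one case we exclude is false.

## 2. Regularized Quantization

### 2.1 The Error Functional

Let $x_1,\dots,x_m$ be drawn independently from a distribution $\mu$ on a bounded set $\mathcal X\subset\mathbb R^d$. The cost $c:\mathcal X^2\to[0,e_c]$ is measurable and $l_c$-Lipschitz in its second argument, with respect to the Euclidean norm $\|\cdot\|$. Let $\mathcal F$ be a nonempty class of maps from an index set $\mathcal Z$ into $\mathcal X$. We assume that $\mathcal F$ is separable under $\|f\|_\infty:=\sup_z\|f(z)\|$, as the compact classes of Smola et al. (2001) are. Put

$$
\ell_f(x):=\inf_{z\in\mathcal Z}c(x,f(z)),\qquad R[f]:=\mathbf E\,\ell_f(x_1),\qquad R_{\rm emp}[f]:=\frac1m\sum_{i=1}^m\ell_f(x_i).
$$

Two infima differ by at most the supremum of the differences, so

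$$
|\ell_f(x)-\ell_{f'}(x)|\le\rho(f,f'):=\sup_{y,z}|c(y,f(z))-c(y,f'(z))|\le l_c\|f-f'\|_\infty. \tag{1}
$$

Let $\hat f$ be any measurably chosen minimizer of $R_{\rm emp}$ in $\mathcal F$. For every fixed $f$ we have $\mathbf E R_{\rm emp}[\hat f]\le\mathbf E R_{\rm emp}[f]=R[f]$. Hence

$$
\mathcal E_m:=\mathbf E R[\hat f]-\inf_{f\in\mathcal F}R[f]\ \le\ \Delta_m:=\mathbf E\sup_{f\in\mathcal F}\big(R[f]-R_{\rm emp}[f]\big). \tag{2}
$$

As in Appendix B.2 of Smola et al. (2001), a learning rate is a bound on the expected excess error $\mathcal E_m$.

### 2.2 Quadratic and Linear Regularizers

Let $k(z,z')=\sum_{j\ge1}\lambda_j\phi_j(z)\phi_j(z')$ be a bounded Mercer kernel with $C_k:=\sup_j\|\phi_j\|_\infty<\infty$. The last condition enters the original analysis through its Proposition 9. It cannot simply be dropped (see the end of Appendix A).

Both regularizers lead to classes of maps of the form

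$$
f=\sum_{j\ge0}w_j\psi_j,\qquad w_j\in\mathbb R^d,\qquad a_j:=\|\psi_j\|_\infty<\infty, \tag{3}
$$

where the scalar functions $\psi_j$ are fixed and, for some constant $B$, either

$$
\text{(Q)}\quad \sum_j\|w_j\|^2\le B^2\qquad\text{or}\qquad\text{(L)}\quad\sup_j\|w_j\|\le B .
$$

**Quadratic Regularizers** Here half the squared norm of $f$ in the reproducing kernel Hilbert space is at most $\Lambda$. With $\psi_j=\sqrt{\lambda_j}\,\phi_j$ this reads $\sum_{j\ge1}\|w_j\|^2\le2\Lambda$, which is (Q).

**Linear Regularizers** Here $f=\sum_{i=1}^M\theta_ik(z_i,\cdot)$ with $\sum_i\|\theta_i\|_1\le\Lambda$. With $\psi_j=\lambda_j\phi_j$ we get $w_j=\sum_i\theta_i\phi_j(z_i)$, so $\|w_j\|\le\Lambda C_k$, which is (L). The nodes $z_i$ may be *prescribed*, meaning one finite list used for all $f$ and $m$, or they may be *free*.

An unpenalized constant offset is accommodated by $\psi_0=1$. Its coefficient is uniformly bounded, since both $f$ and its penalized part are. It therefore only changes $B$.

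### 2.3 The Rates to Be Proved

Let $\mathcal N(\varepsilon)$ be the least number of $\rho$-balls of radius $\varepsilon$ that cover $\mathcal F$. Smola et al. (2001) assert the following for $\alpha,\tau>0$. Rows (a) and (b) are their Proposition 6, and rows (c) to (e) are their Corollary 7.

| | Hypothesis | Bound on $\mathcal E_m$ |
|---|---|---|
| (a) | $\log\mathcal N(\varepsilon)=O(\log^\alpha(1/\varepsilon))$ | $O(m^{-1/2}\log^{\alpha/2}m)$ |
| (b) | $\log\mathcal N(\varepsilon)=O(\varepsilon^{-\alpha})$ | $O(m^{-1/(\alpha+2)})$ |
| (c) | $\lambda_j\le e^{-\tau j^\alpha}$ | $O(m^{-1/2}\log^{(\alpha+1)/(2\alpha)}m)$ |
| (d) | quadratic regularizer, $\lambda_j=O(j^{-\alpha})$ | $O(m^{-(\alpha-1)/(2\alpha)})$ |
| (e) | linear regularizer, $\lambda_j=O(j^{-\alpha/2})$ | $O(m^{-(\alpha-1)/(2\alpha)})$ |

We prove (a) to (d) in full, and (e) in full for prescribed nodes. For free nodes we prove (e) unless $1<\alpha<\alpha_0:=(3+\sqrt5)/2$. For each $\alpha$ in that interval we give a counterexample.

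## 3. Uniform Convergence Bounds

### 3.1 Replacing Observations by Gaussians

**Proposition 1 (Gaussian Comparison)** *Let $u:\mathcal F\to\mathbb R^N$ be bounded, let $\varepsilon\ge0$, and suppose that*

$$
|\ell_f(x)-\ell_{f'}(x)|\le\|u(f)-u(f')\|+\varepsilon\qquad\text{for all }x,f,f'. \tag{4}
$$

*Then, for a standard Gaussian vector $g$ in $\mathbb R^N$,*

$$
\Delta_m\le2\varepsilon+\sqrt{8\pi/m}\;\mathbf E\sup_{f\in\mathcal F}\langle g,u(f)\rangle. \tag{5}
$$

**Proof** By (1), separability and monotone convergence, we may assume that $\mathcal F$ is finite. Take independent copies $g_1,\dots,g_m$ of $g$, independent of the sample, and define the mean-zero random functions

$$
H_i(f):=R[f]-\ell_f(x_i),\qquad G_i(f):=\sqrt{8\pi}\,\langle g_i,u(f)\rangle .
$$

Let $A:\mathcal F\to\mathbb R$ be any fixed function, and let $f_0$ maximize it. We claim that

$$
\mathbf E\max(A+H_i)-2\varepsilon\ \le\ \max_f\big(A(f)+2\|u(f)-u(f_0)\|\big)\ \le\ \mathbf E\max(A+G_i). \tag{6}
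$$

For the first inequality, (4) gives $H_i(f)\le H_i(f_0)+2\|u(f)-u(f_0)\|+2\varepsilon$, and $H_i(f_0)$ has mean zero. For the second, $A(f_0)\ge A(f)$ gives

$$
\max(A+G_i)\ge A(f)+\max\{G_i(f),G_i(f_0)\}
$$

for every $f$. The last term has mean $\frac12\mathbf E|G_i(f)-G_i(f_0)|=2\|u(f)-u(f_0)\|$. This proves (6).

Now apply (6) for $i=1,\dots,m$, conditionally on $A=\sum_{l<i}G_l+\sum_{l>i}H_l$, which is independent of $(H_i,G_i)$. We obtain

$$
m\Delta_m=\mathbf E\max\sum_iH_i\le2m\varepsilon+\mathbf E\max\sum_iG_i .
$$

Since $\sum_ig_i$ has the law of $\sqrt m\,g$, this is (5). ∎

### 3.2 Bounds for Kernel Expansions

**Proposition 2 (Ellipsoids and Boxes)** *Suppose that all maps in $\mathcal F$ have the form (3). Then, for every $n\ge0$,*

$$
\Delta_m\le l_cB\Big[\sqrt{8\pi d/m}\,\sum_{j\le n}a_j+4\Big(\sum_{j>n}a_j^2\Big)^{1/2}\Big]\qquad\text{under (Q)}, \tag{7}
$$

$$
\Delta_m\le l_cB\Big[\sqrt{8\pi d/m}\,\Big(\sum_{j\le n}a_j^{2/3}\Big)^{3/2}+4\sum_{j>n}a_j\Big]\qquad\text{under (L)}. \tag{8}
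$$

**Proof** Under (Q), put $s=1$ and $T=(\sum_{j>n}a_j^2)^{1/2}$. Under (L), put $s=2/3$ and $T=\sum_{j>n}a_j$. In both cases the tail $\sum_{j>n}w_j\psi_j$ has uniform norm at most $BT$. Fix one expansion for each $f$, and set

$$
S:=\sum_{j\le n}a_j^s,\qquad u(f):=l_c\sqrt S\,\big(a_j^{1-s/2}w_j\big)_{j\le n}\in\mathbb R^{(n+1)d}.
$$

By (1) and Cauchy–Schwarz,

$$
|\ell_f(x)-\ell_{f'}(x)|\le l_c\sum_{j\le n}a_j\|w_j-w_j'\|+2l_cBT\le\|u(f)-u(f')\|+2l_cBT .
$$

Thus (4) holds with $\varepsilon=2l_cBT$. Split $g$ into blocks $\gamma_0,\dots,\gamma_n\in\mathbb R^d$. Since $\mathbf E\|\gamma_j\|^2=d$,

$$
\mathbf E\sup_f\sum_{j\le n}a_j^{1-s/2}\langle\gamma_j,w_j\rangle\le
\begin{cases}
B\,\mathbf E\big(\sum_{j\le n}a_j\|\gamma_j\|^2\big)^{1/2}\le B\sqrt{dS}&\text{under (Q)},\\[4pt]
B\sum_{j\le n}a_j^{2/3}\,\mathbf E\|\gamma_j\|\le B\sqrt d\,S&\text{under (L)}.
\end{cases}
$$

Multiply by $l_c\sqrt S$ and insert the result into (5). ∎

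### 3.3 Rates of Convergence

**Corollary 3 (Rates from Covering Numbers)** *For every $\varepsilon>0$,*

$$
\mathcal E_m\le4\varepsilon+4e_c\sqrt{\pi\log\mathcal N(\varepsilon)/m}.
$$

*In particular, (a) and (b) hold.*

**Proof** Cover $\mathcal F$ by $N=\mathcal N(\varepsilon)$ balls. If the $i$th ball is the first to contain $f$, let $u(f)$ be $e_c$ times the $i$th unit vector of $\mathbb R^N$. Losses differ by at most $2\varepsilon$ within a ball, and by at most $e_c$ in any case. So (4) holds with $2\varepsilon$ in place of $\varepsilon$.

The largest coordinate $g_{\max}$ of $g$ satisfies $e^{t\mathbf Eg_{\max}}\le Ne^{t^2/2}$ for all $t>0$, by Jensen's inequality. Hence $\mathbf Eg_{\max}\le\sqrt{2\log N}$, and the bound follows from (2) and (5). Take $\varepsilon=m^{-1/2}$ for (a) and $\varepsilon=m^{-1/(\alpha+2)}$ for (b). ∎

The eigenvalue rates do not pass through this corollary.

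**Corollary 4 (Rates from Eigenvalues)** *For a quadratic regularizer with $\lambda_j=O(j^{-\alpha})$,*

$$
\mathcal E_m=\begin{cases}
O(m^{-(\alpha-1)/2})&1<\alpha<2,\\
O(m^{-1/2}\log m)&\alpha=2,\\
O(m^{-1/2})&\alpha>2.
\end{cases} \tag{9}
$$

*For a linear regularizer with $\lambda_j=O(j^{-\alpha/2})$, uniformly in the number and position of the nodes,*

$$
\mathcal E_m=\begin{cases}
O(m^{-(\alpha-2)/2})&2<\alpha<3,\\
O(m^{-1/2}\log^{3/2}m)&\alpha=3,\\
O(m^{-1/2})&\alpha>3.
\end{cases} \tag{10}
$$

*For a linear regularizer with prescribed nodes, $\mathcal E_m=O(m^{-1/2})$ whatever the eigenvalues, with a constant depending on the number of nodes. In particular, (c), (d) and (e) hold, except for (e) with free nodes and $1<\alpha<\alpha_0$.*

**Proof** For both regularizers $a_j=O(j^{-\alpha/2})$. Take $n=m$ in Proposition 2.

In (7), the tail term is $O(m^{(1-\alpha)/2})$. The sum $\sum_{j\le m}a_j$ is $O(m^{1-\alpha/2})$, $O(\log m)$ or $O(1)$ in the three cases of (9). In (8), the tail term is $O(m^{1-\alpha/2})$. The sum $\sum_{j\le m}a_j^{2/3}$ is $O(m^{1-\alpha/3})$, $O(\log m)$ or $O(1)$ in the three cases of (10). With (2), this proves both displays. For prescribed nodes, apply (7) to the finite expansion with $\psi_i=k(z_i,\cdot)$, $w_i=\theta_i$ and $n=M$.

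Under the hypothesis of (c), the eigenvalues decay faster than every power, so the rate is $O(m^{-1/2})$. Claims (d) and (e) are trivial for $\alpha\le1$, since $\mathcal E_m\le e_c$. For $\alpha>1$, the exponent $(\alpha-1)/(2\alpha)$ is smaller than both $1/2$ and $(\alpha-1)/2$, which gives (d). It is at most $(\alpha-2)/2$ exactly when $\alpha^2-3\alpha+1\ge0$, that is, when $\alpha\ge\alpha_0$. This gives (e). ∎

The proof of the main result is now complete. Proposition 2 never used orthogonality of the $\psi_j$, so in applications any convenient expansion will do.

**Example 1 (Gaussian Kernels)** On $\mathcal Z=[-1,1]^D$, the exponential series gives $e^{-\|z-z'\|^2/(2\sigma^2)}=\sum_{\nu\in\mathbb N_0^D}\psi_\nu(z)\psi_\nu(z')$ with

$$
\psi_\nu(z)=e^{-\|z\|^2/(2\sigma^2)}\prod_{i=1}^D\frac{(z_i/\sigma)^{\nu_i}}{\sqrt{\nu_i!}} .
$$

The quadratic class satisfies (Q) for these functions, and $\sum_\nu a_\nu\le(\sum_{l\ge0}\sigma^{-l}/\sqrt{l!})^D<\infty$. Letting $n\to\infty$ in (7) gives the rate $O(m^{-1/2})$, with no assumption on eigenfunctions.

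**Example 2 (Curves of Bounded Length)** Parameterize a curve of length at most $L$ at constant speed on $[0,1]$. Expand its derivative in the sine basis and integrate. This gives (3) with $\psi_j(z)=\sqrt2\cos(\pi jz)/(\pi j)$ for $j\ge1$ and $\sum_{j\ge1}\|w_j\|^2\le L^2$. By (7), the empirical minimizer has rate $O(m^{-1/2}\log m)$. Smola et al. (2001) obtained $O(m^{-1/4})$ here. They asked for a general analysis that would match the $O(m^{-1/3})$ proved by Kégl et al. (2000) for polygonal estimates, and (7) provides one.

## 4. Relations to Other Proofs

### 4.1 Proofs by Counting

The original argument has a probabilistic half and a geometric half. The first combines Hoeffding's inequality, a union bound and an integration of tails. The second factors the evaluation operator through a diagonal scaling, imports an entropy estimate for diagonal operators from Williamson et al. (2001), optimizes it, and inverts it to get covering numbers. For polynomial decay it loses an arbitrarily small amount in the exponent. The weights in Proposition 2 are a counterpart of that diagonal scaling, but no entropy estimate is needed for them.

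Later work improves each half. Lee and Raginsky (2019) bound the reconstruction error of nonlinear coding schemes by a chaining integral. Takhanov (2022) estimates the entropy of kernel classes using ellipsoid coverings and the dual Sudakov inequality. Chaining also improves on (d), so our contribution lies in the proof more than in the faster exponents. That route, however, needs both a chaining theorem and an entropy theorem. The elementary alternative of truncating the expansion and covering a finite-dimensional ball leaves an extra logarithmic factor in (d).

### 4.2 Proofs by Comparison

Maurer and Pontil (2010) control reconstruction errors by symmetrization and Slepian's lemma. Maurer (2016), extending an argument of Meir and Zhang (2003), replaces Slepian's lemma by a vector contraction inequality and applies it to $k$-means clustering. This is the closest earlier work, and the idea of exchanging one summand at a time for a Gaussian linear form is taken from it. For $\varepsilon=0$, Proposition 1 follows from symmetrization and Maurer's inequality, with a constant smaller by a factor of two.

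Our version differs in two respects. First, comparing with a maximizer of $A$ in (6) removes the need for a second sample and random signs. (Khribch and Chérief-Abdellatif (2026) also avoid symmetrization, in comparisons for sums with centered scalar coefficients.) Second, the slack $\varepsilon$ absorbs either the tail of an expansion or the diameter of a covering ball, so that one inequality yields all of (a) to (e).

## 5. Conclusion

The learning rates of regularized principal manifolds follow from the comparison (6) and a weighted Cauchy–Schwarz inequality. The argument gives explicit constants and applies to arbitrary expansions in bounded functions.

Like the original result, it concerns global minimizers of the empirical error under a fixed bound on the regularizer. It does not address the local minima that an alternating algorithm may find. Also, the counterexample below uses the distance cost, and we have not decided whether (e) holds in the excluded range for the squared distance in particular.

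## Appendix A. A Lower Bound for Linear Regularizers

The following construction uses the cost $c(x,y)=\|x-y\|$, one of the polynomial losses admitted in section 7.1 of Smola et al. (2001). The idea is that a single free node can encode the cells in which the sample fell.

**Proposition 5 (Free Nodes)** *Let $\beta>1$. There are a continuous Mercer kernel on a compact metric space, with $C_k<\infty$ and $\lambda_j=O(j^{-\beta})$, a linearly regularized class with free nodes, a distribution $\mu$ and a constant $\kappa>0$ such that, for every $m$, some empirical minimizer has*

$$
\mathcal E_m\ge\kappa\,m^{1-\beta}.
$$

*The number of nodes may be limited to a fixed $M$, which makes the class compact.*

**Proof** Fix an integer $q\ge1/(\beta-1)$. Let $I=[0,1]^q$ and $\mathcal Z=I\times\{\pm1\}^{\mathbb N}$, with the product of Lebesgue measure and fair coin tossing. Write $z=(v,s)$, and use the metric $\|v-v'\|+D(s,s')$, where

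$$
D(s,s'):=\sum_{j\ge1}j^{-\beta}|s_j-s_j'|=\sum_{j\ge1}j^{-\beta}(1-s_js_j').
$$

*The code.* For $t\ge1$, divide $I$ into $K_t=2^{tq}$ closed cubes of side $2^{-t}$. Let $J_t=\{8K_t+1,\dots,16K_t\}$. These index sets are disjoint.

By the inequality of Hoeffding (1963), $N$ fair coins show at most $N/4$ heads with probability at most $e^{-N/8}$. A Hamming ball of radius $2K_t$ thus contains a fraction at most $e^{-K_t}<2^{-K_t}$ of $\{\pm1\}^{J_t}$. Starting from the all-ones word, we can therefore greedily choose $2^{K_t}$ words at mutual Hamming distance greater than $2K_t$.

Assign the words other than the first to the nonempty unions $W$ of cubes of level $t$. Extend them by $+1$ outside $J_t$, and call the results $b_{t,W}$. Each $b_{t,W}$ differs from every other code word, of any level, in at least $2K_t$ positions of $J_t$. It differs from the negative of every code word in position 1. Its $D$-distance from all these sequences is thus at least

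$$
\delta_t:=4K_t(16K_t)^{-\beta}\le\tfrac14K_t^{1-\beta}\le2^{-t-2}.
$$

Let $p(z)$ be the distance from $z$ to $\bigcup_{t,W}W\times\{b_{t,W},-b_{t,W}\}$. Then $p$ is 1-Lipschitz and even in $s$, and for $b=b_{t,W}$,

$$
p(v,b)=0\ \text{ for }v\in W,\qquad p(v,b)\ge\min\{\operatorname{dist}(v,W),\delta_t\}\ \text{ for }v\in I. \tag{11}
$$

*The kernel.* Put $\Psi(z)=(1,v,p(z))\in\mathbb R^{q+2}$ and $k=k_0+k_1$, where

$$
k_0(z,z')=\langle\Psi(z),\Psi(z')\rangle,\qquad k_1(z,z')=\sum_{j\ge1}j^{-\beta}s_js_j'.
$$

Let $V$ be the span of the components of $\Psi$. The functions $s_j$ are orthonormal, and they are orthogonal to $V$ because they are odd in $s$. The eigenfunctions of $k$ with nonzero eigenvalue are therefore the $s_j$, with eigenvalues $j^{-\beta}$, and at most $q+2$ continuous functions from $V$. Hence $C_k<\infty$ and $\lambda_j=O(j^{-\beta})$.

*The class.* The sections $k_0(z,\cdot)$ and $k_1(z,\cdot)$ are half the sum and half the difference of $k((v,s),\cdot)$ and $k((v,-s),\cdot)$. The sections of $k_0$ span $V$, since $\langle\xi,\Psi(\cdot)\rangle$ is unchanged when $\xi$ is projected onto the span of $\Psi(\mathcal Z)$. Also, $D(b,\cdot)$ is a fixed constant minus a section of $k_1$. We can therefore choose $\Lambda$, $M$ and a closed ball $\mathcal X\subset\mathbb R^{q+1}$, all independent of $b$, so that the class contains

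$$
f^*(v,s):=(v,0)\qquad\text{and every}\qquad f_b(v,s):=\big(v,\ p(v,s)+D(b,s)\big).
$$

*The error.* Let $\mu$ be uniform on $I\times\{0\}$, so that $R[f^*]=0$. Take the least $t\ge1$ with $K_t\ge2m$. Then $K_t\le2^{q+1}m$. For each observation select the first cube of level $t$ containing it. Let $W$ be the union of these cubes, and put $b=b_{t,W}$.

By (11), $f_b(v,b)=(v,0)$ for $v\in W$. Thus $R_{\rm emp}[f_b]=0$, and $f_b$ is an empirical minimizer. On the other hand, for all $y\in I$ and $(v,s)\in\mathcal Z$,

$$
\sqrt2\,\|(y,0)-f_b(v,s)\|\ge\|y-v\|+D(b,s)+p(v,s)\ge p(y,b).
$$

At least half of the cubes were not selected. Their concentric subcubes of half the side length have total measure at least $2^{-q-1}$ and lie at distance at least $2^{-t-2}\ge\delta_t$ from $W$. By (11), $R[f_b]\ge2^{-q-3/2}\delta_t\ge\kappa m^{1-\beta}$, where $\kappa>0$ depends only on $q$ and $\beta$. ∎

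Taking $\beta=\alpha/2$ shows that the first line of (10) is sharp, and refutes (e) for $2<\alpha<\alpha_0$. For $1<\alpha\le2$, any $\beta$ with $0<\beta-1<(\alpha-1)/(2\alpha)$ refutes (e). The choice of measure is not the cause: coin tossing can be identified with normalized Lebesgue measure on a Cantor set of positive length.

The same example shows why some condition on the eigenfunctions is needed for general reference measures. The maps $f^*$ and $f_b$ also lie in a fixed quadratic class. Replace the measure on $\mathcal Z$ by masses $2^{-i}$ on a dense sequence $(z_i)$. This changes neither class. The nonzero eigenvalues become those of $\sum_i2^{-i}k(z_i,\cdot)\otimes k(z_i,\cdot)$ on the kernel's Hilbert space, so $\lambda_{j+1}\le2^{-j}\|k\|_\infty$. They now decay exponentially, while the lower bound $\kappa m^{1-\beta}$ persists.
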